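# How Many Heads Does Factual Recall Need? Matching Bounds for One-Layer Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Nichani, Lee and Bietti showed that a one-layer transformer with random embeddings can recall the facts about $S$ subjects and $R$ relations from noisy prompts. Their constructions need $H$ heads of dimension $d_h$ with $Hd_h\gtrsim S+R$, so a transformer of standard shape needs order $(S+R)^2$ parameters. We replace this requirement by $Hd\gtrsim(S+R)\log|\mathcal V|$, where $d$ is the embedding dimension and $\mathcal V$ is the vocabulary. We also show that attention alone can store the facts in logarithmic embedding dimension. For long prompts and polynomially many noise tokens, we prove lower bounds that hold for arbitrary real weights and assume no margin. They show that our head count is optimal up to a constant, and they determine the capacity of every shape with $d\gtrsim\log|\mathcal V|$ up to two logarithmic factors. For the standard shape, with $R\le S$ and a polynomial range of answer-set sizes, the threshold is $\Theta(SR+d_hS\log S)$ parameters.

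## 1 Introduction

To complete the prompt "The official language of Brazil is", a language model has to do two things. It must locate the subject and the relation among the other words, and it must look up the answer in its weights. Both steps use parameters, and experiments suggest that the total cost is proportional to the amount of knowledge stored [1].

Nichani, Lee and Bietti [19] introduced a task that involves both steps. Their main theorem says that a one-layer transformer can keep its $SR$ facts in either the value matrices or the MLP. In both cases the first step is handled by the assumption $Hd_h\gtrsim S+R$. Under the usual convention $Hd_h=d$, this forces order $S^2$ parameters even when there are only $O(S)$ facts. Their attention-only construction also needs $d\gtrsim\max(R,D)$, where $D$ is the number of answers per relation. Their lower bound counts bits in a problem without noise tokens, so it does not say whether either restriction is necessary.

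We show that neither is, and we find the conditions that replace them. Write $L=\log|\mathcal V|$. We prove the following.

- In Section 3 we give constructions that read the prompt with $O(1+(S+R)L/d)$ heads of any head dimension. The attention-only construction works for every $d\gtrsim L$.
- In Section 4 we show that this number of heads is necessary, up to a constant, for long prompts with polynomially many noise tokens. The bound holds however wide the MLP is and however large or precise the weights are.
- Also in Section 4, we bound the number of facts that real weights can store. This gives the capacity of every shape up to a factor $L^2$, and the size of a standard transformer up to a constant.

The table compares sufficient conditions in the range $d_hL\lesssim d\le\min(Hd_h,S)$.

| | Nichani et al. [19] | This paper |
|---|---|---|
| Reading the prompt | $Hd_h\ge(S+R)\,\mathrm{poly}(L)$ | $Hd\gtrsim(S+R)L$ |
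| Storage in attention | also $d\gtrsim\max(R,D)L^6$ | also $Hd_hd\gtrsim SRL$ |
| Storage in the MLP | also $md\ge SR\,\mathrm{poly}(L)$, and $m$ exceeds the multiplicity of every answer | also $md\gtrsim SR+RDL$ |

## 2 Related Work

**Factual recall.** We use the task, architecture and embeddings of [19]. Dugan et al. [12] construct MLPs that store $F$ facts with $O(F\log|\mathcal V|)$ parameters. Garcia et al. [13] obtain $O(F\log F)$ MLP parameters inside a transformer block, provided that the noise passed on by attention is small enough. Our main concern is how much attention it takes to remove that noise. Ravfogel et al. [21] store the facts in learned embeddings, whereas our embeddings do not depend on the facts. Vural et al. [23] analyze training with random embeddings, and Basareh et al. [4] measure capacity empirically. Sharp thresholds for a single linear associative memory appear in [3, 14].

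**Memorization.** Mahdavi et al. [18] and Dana et al. [10] show that an attention layer can memorize about $Hd_h$ general sequences. For subject–relation facts we obtain order $Hd_hd/L$ in the range of the table. Our MLP construction uses the idea of Baum [5] and Bubeck et al. [6] that a few neurons can isolate a slab containing about $d$ inputs. We combine it with graph-based hashing [9] and with fingerprints as in Bloomier filters [8].

**Lower bounds with real weights.** Kozachinskiy [16] uses VC dimension to prove lower bounds for one-layer transformers of infinite precision. Rajaraman et al. [20] bound the number of heads that attention-only models need for Boolean functions. Counting sign patterns is a standard method [24, 15, 26]. The new step here is a reduction showing that, on long prompts, each head makes use of only $O(d/L)$ subjects and relations.

## 3 Storage Capacity for Factual Recall

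### 3.1 The Task

The vocabulary $\mathcal V$ is the disjoint union of subjects $\mathcal S$, relations $\mathcal R$, answers $\mathcal A$, noise tokens $\mathcal N$, and a token EOS. Let $S=|\mathcal S|$ and $R=|\mathcal R|$. A *dictionary* is a map $a^*:\mathcal S\times\mathcal R\to\mathcal A$. As in [19], different relations have different answers.

**Assumption 1.** $\mathcal A$ is a disjoint union of sets $\mathcal A_r$, each of size at most $D\le S$, and $a^*(s,r)\in\mathcal A_r$.

A *prompt* $z_1,\dots,z_T$ consists of one subject $s$, one relation $r$ and $T-3$ noise tokens, in any order, followed by EOS. Noise tokens may repeat. The correct output is $a^*(s,r)$.

### 3.2 The Model

The embeddings $\varphi(z)$, $z\in\mathcal V$, are independent and uniform on the unit sphere of $\mathbb R^d$. The query token is always EOS. A head is therefore described by its *key* $\kappa_h=W_K^\top W_Q\varphi(\mathrm{EOS})$, which can be any vector, and by $M_h=W_O^\top W_V$, which can be any $d\times d$ matrix of rank at most $d_h$. The transformer computes

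$$
F_{\rm MHSA}=\sum_{h=1}^H M_h\,\frac{\sum_{t}e^{\langle\kappa_h,\varphi(z_t)\rangle}\varphi(z_t)}{\sum_{t}e^{\langle\kappa_h,\varphi(z_t)\rangle}},\qquad F_{\rm TF}=F_{\rm MHSA}+V^\top\sigma(WF_{\rm MHSA}),
$$

where $V,W\in\mathbb R^{m\times d}$. It has $4Hd_hd+2md$ parameters. We take $\sigma$ to be the ReLU, which [19] uses in its MLP experiments; the MLP theorem there is for polynomial activations.

The *score* of a token $z$ under a vector $y$ is $\langle y,\varphi(z)\rangle$. We say that $y$ *decodes to* $a$ if $a$ has strictly the largest score in $\mathcal V$. An architecture $(d,H,d_h,m)$ *solves* $a^*$ at length $T$ if, for some weights, $F_{\rm TF}$ decodes to the correct answer on every prompt of that length.

Throughout, $d\ge L$ and $d\ge d_h$. The letters $C$ and $c$ denote sufficiently large and sufficiently small universal constants. We set

$$
k:=\min(d/L,\;S+R).
$$

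Up to a constant, $k$ will be the number of tokens that one head can pick out from the noise.

### 3.3 Order $(S+R)/k$ Heads Suffice to Read the Prompt

**Theorem 1 (Attention only).** *Let $m=0$, $d\ge CL$ and*

$$
H\ge C\left(\frac{S+R}{k}+\frac{SR}{k\min(d_h,k)}\right).
$$

*For every dictionary, with probability at least $1-1/|\mathcal V|$, the architecture solves it at every length.*

With an MLP, only the first term is needed.

**Theorem 2 (Attention + MLP).** *Let $d\ge CL$, $H\ge C(S+R)/k$ and*

$$
m\ge C\min\left\{\frac{SR}{\min(d,Hd_h,S)}+\frac{RDL}{d},\;\; S+\frac{SRL}{d}\right\}.
$$

*For every dictionary, with probability at least $1-1/|\mathcal V|$, the architecture solves it at every length.*

Both proofs are in Appendix A.

**Remarks.** Suppose $CL\le d\le(S+R)L$ and $d_h\le\min(S,R,d/L)$. Then Theorem 1 uses $O(SRL)$ parameters for any dictionary. By comparison, when all answers are distinct, the attention-only theorem of [19] needs more than $S^2$ parameters whatever the shape.

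Only the keys depend on $T$, through a scale factor $O(L+\log T)$. All other magnitudes in the proofs, and the inverse margin, can be taken polynomial in $|\mathcal V|$. Hence $O(\log(|\mathcal V|dT))$ bits per weight suffice. This logarithmic precision explains how Theorem 2 can go below $SRL$ parameters without contradicting the bit-counting bounds of [12, 19].

**Proof Sketch.** As in [19], a head attends to a token from a chosen set if one is present, and to EOS otherwise. We let the set contain about $k$ tokens, even when $k\gg d_h$. Subtracting two such heads gives a gate that is active only when both the subject and the relation lie in chosen sets. The table of facts therefore splits into blocks of size about $k\times\min(d_h,k)$, which do not interfere with one another.

It remains to store a block at rank $O(d_h)$. Answers that occur rarely in the block go into a low-rank outer-product memory. Frequent answers would overload that memory. However, there are fewer than $d$ of them, so their scores can be set exactly by interpolation. For Theorem 2, attention instead passes a hash of the prompt to the MLP, in which each group of eight neurons stores up to order $d$ facts.

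## 4 Lower Bounds

An architecture *fails on long prompts* if it solves $a^*$ at only finitely many lengths. The weights are arbitrary real numbers, and they may be chosen anew for each length. The results of this section are proved in Appendix B under the following assumption.

**Assumption 2.** $|\mathcal N|\ge(S+R)^{C_0}$, for a sufficiently large universal constant $C_0$.

**Number of Heads.** The condition $H\gtrsim(S+R)/k$ is necessary, including the logarithm in $k$.

**Theorem 3.** *Let Assumption 2 hold. Suppose that any set of subjects with identical answers to all relations has size at most $3S/4$. If $H\le c(S+R)/k$, then with probability at least $1-2/|\mathcal V|$ the architecture fails on long prompts, whatever $d_h$ and $m$ are.*

**Number of Facts.** A *random dictionary* has $|\mathcal A_r|=D\ge2$ and independent answers $a^*(s,r)$ uniform in $\mathcal A_r$. Define

$$
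\mathsf{Cap}:=Hk\min(d_h,k)+m\min(k,\;Hd_h+R).
$$

**Theorem 4.** *Let Assumption 2 hold and let the dictionary be random. Suppose that either*

1. *$\big(H\min(d_h,k)+m\big)\,d\le c\,SR\,\dfrac{\log D}{\log(S+R)}$, or*
2. *$D=2$ and $\mathsf{Cap}\le c\,SR/L^2$.*

*Then with probability at least $1-2/|\mathcal V|-D^{-SR/2}$ the architecture fails on long prompts.*

**Proof Sketch.** A key can rank only $O(k)$ subjects and relations above nearly all noise tokens. Every other token receives vanishing attention on typical long prompts. This alone proves nothing, since no margin is required and the noise in one head might be cancelled by other heads. We show that such cancellation can succeed on only $O(H^2d)$ noise tokens. It follows that the effect of a low-ranked token can be undone by a bounded, real-valued change in the noise counts. On a long prompt there are counts at which no such change alters the prediction. Low-ranked tokens can therefore be deleted from each head, and both theorems follow by counting in the sparse model that remains.

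**Matching Bounds.** The four theorems combine as follows.

**Corollary 1 (All shapes).** *Let $d\ge CL$.*

1. *If $Hk\ge C(S+R)$ and $\mathsf{Cap}\ge C\,SR$, then each dictionary is solved at every length with probability at least $1-1/|\mathcal V|$.*
2. *Under Assumption 2, suppose $Hk\le c(S+R)$ or $\mathsf{Cap}\le c\,SR/L^2$. Then, for a random dictionary with $D=2$, the architecture fails on long prompts with probability tending to one as $S\to\infty$.*

Theorems 3 and 4 of [19] each assume at least $Hd_h\gtrsim(S+R)L$, together with $d\gtrsim RL$ or $md\gtrsim SRL$. Once $H$ exceeds a universal constant, either set of assumptions implies the conditions in part 1.

**Corollary 2 (Standard shape).** *Fix a small $\epsilon>0$. Let $R,d_h\le S$, $\;S^\epsilon\le D\le S/\log S$ and $(2S)^{C_0}\le|\mathcal N|\le S^{1/\epsilon}$, and let the dictionary be random. Take $Hd_h=d$ and $m=4d$, so that there are $P=12d^2$ parameters. There are constants $C_\epsilon,c_\epsilon>0$ such that, with probability tending to one as $S\to\infty$:*

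1. *if $P\ge C_\epsilon(SR+d_hS\log S)$, the dictionary is solved at every length;*
2. *if $P\le c_\epsilon(SR+d_hS\log S)$, the architecture fails on long prompts.*

The first term pays for storing the facts, and the second pays for finding the subject. When $R$ and $d_h$ are polylogarithmic, the threshold is nearly linear in $S$, while the bound of [19] is quadratic.

## 5 Discussion

The ability of one attention layer to filter noise is governed by $Hd$. The head dimension limits how much a head can store or transmit, but not how many tokens it can recognize. At a fixed width $Hd_h=d$, many small heads are therefore provably better at this task than a few large ones.

Several questions remain open. Our lower bounds use a large noise vocabulary, and the compactness argument gives no explicit prompt length at which failure begins. For general shapes, a factor $L^2$ separates the two storage conditions in Corollary 1. Finally, our results concern expressivity, and we do not show that gradient descent finds these weights.

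## References

[1] Z. Allen-Zhu, Y. Li. Physics of language models: Part 3.3, knowledge capacity scaling laws. arXiv:2404.05405.

[2] M. Aschenbrenner, A. Dolich, D. Haskell, D. Macpherson, S. Starchenko. Vapnik–Chervonenkis density in some theories without the independence property, I. *Trans. AMS*, 2016.

[3] N. Barnfield, J. Kim, E. Nichani, J. D. Lee, Y. M. Lu. Sharp capacity thresholds in linear associative memory. arXiv:2605.05189.

[4] A. Basareh, R. Sanjay, D. de Mello, A. Saparov. How much information can we fit inside a transformer? arXiv:2610.34553.

[5] E. Baum. On the capabilities of multilayer perceptrons. *J. Complexity*, 1988.

[6] S. Bubeck, R. Eldan, Y. T. Lee, D. Mikulincer. Network size and size of the weights in memorization with two-layers neural networks. *NeurIPS*, 2020.

[7] E. Candès, T. Tao. Decoding by linear programming. *IEEE Trans. Inf. Theory*, 2005.

[8] B. Chazelle, J. Kilian, R. Rubinfeld, A. Tal. The Bloomier filter. *SODA*, 2004.

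[9] Z. Czech, G. Havas, B. Majewski. An optimal algorithm for generating minimal perfect hash functions. *Inf. Process. Lett.*, 1992.

[10] L. Dana, M. S. Pydi, Y. Chevaleyre. Memorization in attention-only transformers. *AISTATS*, 2025.

[11] K. Davidson, S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

[12] O. Dugan et al. Constructing efficient fact-storing MLPs for transformers. arXiv:2512.00207.

[13] R. Garcia, J. Liu, R. Junkins, S. Eyuboglu, A. Rudra, C. Ré. MLPs are Hebbians. arXiv:2607.10034.

[14] A. Giorlandino, S. Goldt, A. Maillard. Factual recall in linear associative memories. arXiv:2605.10795.

[15] P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

[16] A. Kozachinskiy. Lower bounds on transformers with infinite precision. arXiv:2412.20195.

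[17] S. Łojasiewicz. *Ensembles semi-analytiques*. IHÉS, 1965.

[18] S. Mahdavi, R. Liao, C. Thrampoulidis. Memorization capacity of multi-head attention in transformers. arXiv:2306.02010.

[19] E. Nichani, J. D. Lee, A. Bietti. Understanding factual recall in transformers via associative memories. arXiv:2412.06538.

[20] R. Rajaraman, R. Sundaram, A. Tesfaye. The head complexity of Boolean functions in single-layer attention. arXiv:2609.04046.

[21] S. Ravfogel, G. Yehudai, J. Bruna, A. Bietti. Geometric factual recall in transformers. arXiv:2605.12426.

[22] E. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.*, 2002.

[23] N. M. Vural, A. Bietti, M. Soltanolkotabi, D. Wu. Learning to recall with transformers beyond orthogonal embeddings. arXiv:2603.15923.

[24] H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.

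[25] A. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. AMS*, 1996.

[26] C. Yang, N. Srebro, Z. Li. Tight sample complexity of transformers. arXiv:2606.09731.

## A Proofs for Section 3

Facts 1–5 are standard results, stated in Appendix C.

### A.1 Preliminaries

Fix a large universal constant $C_1$ and put $k_0=\lfloor d/(C_1L)\rfloor$. We choose $C$ after $C_1$, so that $k_0\ge d/(2C_1L)\gtrsim k$. An event is *likely* if it fails with probability at most $|\mathcal V|^{-p}$, where $p$ can be made arbitrarily large by increasing $C_1$. An intersection of $|\mathcal V|^{O(1)}$ likely events is likely. A *fixed* object is one that does not depend on the embeddings. Let $\iota:\mathcal V\to\{1,\dots,|\mathcal V|\}$ be an enumeration.

We multiply all keys by $\beta$ and describe the network in the limit $\beta\to\infty$. For each $T$ there are finitely many prompts, and decoding is given by strict inequalities. A sufficiently large finite $\beta$ therefore works as well.

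The first lemma is the dual certificate familiar from compressed sensing [7].

**Lemma 1 (Interpolation).** *Fix $B\subset\mathcal V$ with $|B|\le d/36$. It is likely that there is a linear map $b\mapsto v_b$ from $\mathbb R^B$ to $\mathbb R^d$ with*

$$
\langle v_b,\varphi(z)\rangle=b_z\quad(z\in B),\qquad\|v_b\|\le2\|b\|.
$$

*If $|B|\le3k_0$ and $b\in[0,3]^B$ is fixed, it is also likely that $|\langle v_b,\varphi(z)\rangle|\le1/4$ for all $z\notin B$.*

*Proof.* Take the solution of least norm and apply Fact 2. In the second case $\|v_b\|^2\le108k_0$, and $v_b$ is independent of $\varphi(z)$ for $z\notin B$. Conditionally on $v_b$, the inner product is $108/(C_1L)$-subgaussian. Apply Fact 1. ∎

Below, $(\mathcal X,\mathcal Y)$ is either $(\mathcal S,\mathcal R)$ or $(\mathcal R,\mathcal S)$. We write $x\in\mathcal X$ and $y\in\mathcal Y$ for the two corresponding tokens of the prompt, and $f(x,y)$ for their answer.

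**Lemma 2 (Gates).** *Fix $X\subset\mathcal X$ and $Y\subset\mathcal Y$, each of size at most $k_0$. It is likely that the following holds for every $u:X\to\mathbb R^d$ whose values span at most $jd_h$ dimensions. There are $j$ heads with total output $\mathbf 1(x\in X)u(x)$, and there are $2j$ heads with total output $\mathbf 1(x\in X,\,y\in Y)u(x)$.*

*Proof.* By decomposing the span, we may assume $j=1$. Lemma 1 gives a matrix $M$ of rank at most $d_h$ that sends $\varphi(x)$ to $u(x)$ for $x\in X$ and annihilates the embeddings of $Y\cup\{\mathrm{EOS}\}$.

It also gives a key with score $2$ on $X$, score $1$ on EOS, and score at most $1/4$ elsewhere. With the matrix $M$, this head outputs $\mathbf 1(x\in X)u(x)$.

A second key has scores $3,2,1$ on $Y$, $X$, EOS respectively, and at most $1/4$ elsewhere. With the matrix $-M$, this head outputs $-\mathbf 1(x\in X,\,y\notin Y)u(x)$. Add the two heads. ∎

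### A.2 Construction via Self-Attention

**Lemma 3 (One block).** *Fix $X\subset\mathcal X$ and $Y\subset\mathcal Y$ with $|X|\le k_0$ and $|Y|\le\rho\le k_0$, where $\rho$ is an integer. It is likely that there are maps $u:X\to\mathbb R^d$ and $v:Y\to\mathbb R^d$ such that the values of $u$ span at most $1003\rho$ dimensions and $u(x)+v(y)$ decodes to $f(x,y)$ on $X\times Y$.*

*Proof.* Let $A_y=\{f(x,y):x\in X\}$. For each answer $a$ in the block, let

$$
X_a=\{x\in X: f(x,y)=a\text{ for some }y\in Y\}.
$$

By Assumption 1, an answer determines its relation. Whichever of $X,Y$ consists of relations, it follows that

$$
\text{for }a\in A_y,\qquad f(x,y)=a\iff x\in X_a.\tag{1}
$$

In particular, for each $y$ the sets $X_a$ with $a\in A_y$ partition $X$.

Call $a$ *heavy* if $|X_a|>\rho/L$, and *light* otherwise. Since $\sum_a|X_a|\le k_0\rho$, there are at most $k_0L\le d/C_1$ heavy answers.

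**Step 1: Codes.** Draw independent uniform unit vectors $q_x\in\mathbb R^n$ for $x\in X$, where $n=1000\rho$. For light $a$, define

$$
\Gamma_{ax}=\sum_{x'\in X_a}\langle q_{x'},q_x\rangle=\mathbf 1(x\in X_a)+\Delta_{ax}.
$$

Given $q_x$, the error $\Delta_{ax}$ is subgaussian with parameter $|X_a|/n\le1/(1000L)$. For each $y$, these errors are conditionally independent over the light $a\in A_y$. Fact 1, with $\lambda=7L$ for the second bound, gives

$$
\mathbb P\big(|\Delta_{ax}|>\tfrac18\big)\le2|\mathcal V|^{-7},\qquad
\mathbb P\Big(\sum_{a\in A_y\text{ light}}\Delta_{ax}^2>\frac{2k_0}{n}+1\Big)\le|\mathcal V|^{-7}.
$$

Fix codes for which none of these events occurs. Then $\Gamma$ has rank at most $n$, and for every $x$,

$$
\sum_{a\text{ light}}\Gamma_{ax}^2\le2\rho+2\rho\Big(\frac{2k_0}n+1\Big)\le5k_0.\tag{2}
$$

**Step 2: Light answers.** Let $\Pi$ be the projection onto the orthogonal complement of the heavy embeddings, and set

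$$
u_1(x)=\Pi\sum_{a\text{ light}}\Gamma_{ax}\varphi(a).
$$

Heavy answers have score zero under $u_1(x)$. A light answer $a$ has score

$$
\Gamma_{ax}\|\Pi\varphi(a)\|^2+\sum_{a'\ne a\text{ light}}\Gamma_{a'x}\langle\Pi\varphi(a),\varphi(a')\rangle.
$$

By Fact 1 with $\lambda=d/4$, the probability that $\|\Pi\varphi(a)\|^2<15/16$ is at most $\exp(d/(2C_1)-d/64)$. Given $\Pi$ and $\varphi(a)$, the sum is $5k_0/d$-subgaussian by (2), so it is likely at most $1/20$ in absolute value. Thus it is likely that, for all light $a$ and all $x$,

$$
\big|\langle u_1(x),\varphi(a)\rangle-\mathbf 1(x\in X_a)\big|\le\tfrac18+\tfrac98\cdot\tfrac1{16}+\tfrac1{20}<\tfrac14.
$$

**Step 3: Heavy answers.** We construct a matrix $G$ of rank at most $3\rho$ such that $G_{ax}=0$ for $x\in X_a$ and $G_{ax}\le-1$ otherwise.

- If $Y\subset\mathcal R$, each $a$ belongs to a single set $A_{y(a)}$. Take $G_{ax}=-\big(\iota(a)-\iota(f(x,y(a)))\big)^2$. The rows with a given value of $y(a)$ span at most three dimensions.
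- If $X\subset\mathcal R$, each $X_a$ is a singleton $\{x(a)\}$. Take $G_{ax}=-\big(\iota(x(a))-\iota(x)\big)^2$, which has rank at most three.

Apply Lemma 1 to the set of heavy answers. It gives vectors $u_2(x)$ under which each heavy $a$ has score $G_{ax}$. By linearity, they span at most $3\rho$ dimensions. Put $u=u_1+\eta u_2$, where $\eta>0$ satisfies $\eta\max_x\|u_2(x)\|\le1/10$.

**Step 4: Decoding.** Apply Lemma 1 to $B=A_y$ and set $v(y)=v_b+\Lambda v_{\mathbf 1}$. Here $b$ equals $1/2$ on heavy answers and $0$ on light answers. By (1), the score of $a\in A_y$ under $u(x)+v(y)$, minus $\Lambda$, satisfies:

| | $a=f(x,y)$ | $a\ne f(x,y)$ |
|---|---|---|
| $a$ light | $\ge0.65$ | $\le0.35$ |
| $a$ heavy | $=0.5$ | $\le0.5-\eta$ |

So the correct answer wins within $A_y$. For a token outside $A_y$, the term $\Lambda v_{\mathbf 1}$ contributes at most $\Lambda/4$. All such tokens lose when $\Lambda$ is large. ∎

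*Proof of Theorem 1.* Let $\mathcal X$ be the larger of $\mathcal S$ and $\mathcal R$, and let $\rho=\min(d_h,k_0)$. Partition $\mathcal X$ into sets of size at most $k_0$, and $\mathcal Y$ into sets of size at most $\rho$.

For each block $X\times Y$, take $u,v$ from Lemma 3. Apply Lemma 2 to $u$, and to $v$ with the roles of $X$ and $Y$ exchanged. This gives $2008$ heads with total output

$$
\mathbf 1(x\in X,\,y\in Y)\,\big(u(x)+v(y)\big).
$$

Exactly one block is active on each prompt, so the sum over blocks decodes correctly. Since $k\lesssim k_0$ and $k\le2|\mathcal X|$, the number of blocks is

$$
\Big\lceil\frac{|\mathcal X|}{k_0}\Big\rceil\Big\lceil\frac{|\mathcal Y|}{\rho}\Big\rceil\lesssim\frac{|\mathcal X|}{k}\Big(1+\frac{|\mathcal Y|}{\min(d_h,k)}\Big).
$$

Set the unused heads to zero and take a union bound over the blocks. ∎

### A.3 Construction via MLP

We use the following *splitting rule*. Suppose each of $n$ items carries one of $q$ labels. Then the items can be split into at most $\lceil n/n'\rceil+\lceil q/q'\rceil$ groups, each with at most $n'$ items and at most $q'$ labels. To do so, sort by label and cut after every $n'$ items and after every $q'$ labels.

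Identify $\mathcal R$ with $\{1,\dots,R\}$ and let $w=\lceil\min(d,Hd_h,S)/16\rceil$. Given fixed maps $\pi:\mathcal S\to\mathbb Z$ and $i_1,i_2:\mathcal S\to\{1,\dots,2w\}$, define

$$
\psi(s,r)=\big(1,\;r,\;\pi(s),\;e_{i_1(s)},\;e_{i_2(s)}\big)\in\mathbb R^{3+4w}\subset\mathbb R^d,
$$

where the $e_i$ are the standard basis vectors of $\mathbb R^{2w}$.

It is likely that attention can output $\psi(s,r)$. By Lemma 2, the three scalar coordinates need $2\lceil S/k_0\rceil+\lceil R/k_0\rceil$ heads. For each of $i_1,i_2$, split $\mathcal S$ into groups with at most $k_0$ subjects and at most $d_h$ hash values, and use one head per group. The total is at most

$$
4\lceil S/k_0\rceil+\lceil R/k_0\rceil+4\lceil H/16\rceil\le H.
$$

A *form* is a linear function of $\psi(s,r)$ with integer coefficients. A set $Q\subset\mathcal S\times\mathcal R$ is a *cell* if:

1. $Q$ has at most $k_0$ distinct answers;
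2. $Q$ is the set of pairs on which some form $g$ lies in some interval;
3. some form $t$ equals $\tau(a^*(s,r))$ on $Q$, where $\tau$ is an injective integer labeling of the answers of $Q$.

**Lemma 4.** *Fix a partition of $\mathcal S\times\mathcal R$ into $n$ cells, and suppose attention outputs $\psi(s,r)$. It is likely that $8n$ neurons suffice to decode every answer.*

*Proof.* If $g$ is an integer and $|t|\le\Lambda$, then

$$
\sigma(2\Lambda g-\Lambda+t)-\sigma(2\Lambda g-\Lambda)=t\,\mathbf 1(g\ge1).
$$

The indicator of an interval is a difference of two thresholds. Hence four neurons compute $t\mathbf 1_Q$, and four more compute $\mathbf 1_Q$. With suitable output weights, they produce $\mathbf 1_Q\cdot(o_0+t\,o_1)$ for any $o_0,o_1\in\mathbb R^d$.

Apply Lemma 1 to the answers of $Q$, and take $o_1=v_{2\tau}$ and $o_0=v_{-\tau^2}+\Lambda'v_{\mathbf 1}$. An answer $a$ of $Q$ then has score $\Lambda'+t^2-(t-\tau(a))^2$. On $Q$, this is uniquely maximized by the correct answer. All other tokens lose when $\Lambda'$ is large.

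Sum over the cells, and scale $V$ so that the MLP dominates the residual term $\psi(s,r)$. ∎

*Proof of Theorem 2.* We give a partition into cells for each term of the minimum.

For the second term, take $\pi=\iota$. Use the sets $\{s\}\times I$, where $I$ is an interval of at most $k_0$ relations. These are cells with $g=R\pi(s)+r$ and $t=r$, because different relations have different answers. Their number is $S\lceil R/k_0\rceil\lesssim S+SRL/d$.

For the first term, consider each relation $r_0$ in turn. Split $\mathcal S$ into at most $\lceil S/w\rceil+\lceil D/k_0\rceil$ groups, each with at most $w$ subjects and at most $k_0$ answers to $r_0$.

Choose all values of $i_1,i_2$ independently and uniformly. View a subject $s$ as the edge $(i_1(s),i_2(s))$ of a bipartite multigraph. The expected number of cycles within one group is at most

$$
\sum_{\ell\ge1}w^{2\ell}(2w)^{-2\ell}=\tfrac13.
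$$

Fix $i_1,i_2$ for which the total number of cycles, over all groups and relations, is at most the number of groups. Move one subject from each cycle into a group of its own. This at most doubles the number of groups, and every group $X$ is now a forest.

On a forest, any integer function of the edges can be written as $J_1(i_1(s))+J_2(i_2(s))$ with integer $J_1,J_2$. To see this, give the value zero to one vertex of each component and solve along the edges. In particular, some form $t$ equals $\iota(a^*(s,r_0))$ for $s\in X$.

It remains to isolate $X\times\{r_0\}$. Choose the values $\pi(s)$ independently and uniformly from $\{1,\dots,2S^2R\}$. Let $J_1,J_2$ represent the restriction of $\pi$ to $X$, and define the form

$$
\ell_X(s)=\pi(s)-J_1(i_1(s))-J_2(i_2(s)).
$$

It vanishes on $X$. For $s\notin X$, the value $\pi(s)$ is independent of $J_1,J_2$, so $\ell_X(s)=0$ with probability at most $1/(2S^2R)$. There are at most $SR$ groups. We can therefore fix $\pi$ so that each $\ell_X$ vanishes exactly on $X$. Then $g=R\,\ell_X(s)+r-r_0$ vanishes exactly on $X\times\{r_0\}$.

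These sets are therefore cells. Since $w\le S$, their number is at most

$$
2R\big(\lceil S/w\rceil+\lceil D/k_0\rceil\big)\lesssim\frac{SR}{\min(d,Hd_h,S)}+\frac{RDL}d.
$$

In both cases, Lemma 4 completes the proof. ∎

## B Proofs for Section 4

A *sparse model* consists of sets $B_h\subset\mathcal S\cup\mathcal R$ with $|B_h|\le432k$, weights $\omega_{hz}>0$, vectors $\xi_h\in\mathbb R^d$, and matrices $M_h,V,W$ as in Section 3.2. It forms

$$
y(s,r)=\sum_{h=1}^HM_h\,\frac{\xi_h+\sum_{z\in\{s,r\}\cap B_h}\omega_{hz}\varphi(z)}{1+\sum_{z\in\{s,r\}\cap B_h}\omega_{hz}}.\tag{3}
$$

It *computes* $a^*$ if $y+V^\top\sigma(Wy)$ decodes to $a^*(s,r)$ for every pair $(s,r)$.

**Proposition 1.** *Let Assumption 2 hold and let $H\le(S+R)^2$. With probability at least $1-2/|\mathcal V|$ over the embeddings, every dictionary that the architecture solves at infinitely many lengths is computed by a sparse model.*

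If $d\ge(S+R)L$, this is immediate: fix the noise tokens of a prompt and take $B_h=\mathcal S\cup\mathcal R$. In Sections B.1 and B.2 we therefore assume $d<(S+R)L$. Since $C_0$ is large, $|\mathcal V|$ exceeds any required constant, $|\mathcal N|\ge|\mathcal V|/2$, and $d,H\le|\mathcal V|^{1/10}$. Put

$$
K_0=(H+1)(2d+1),\qquad K=(H+1)^2(3d+1).
$$

### B.1 Properties of the Embeddings

Let $\mu$ be the uniform measure on the sphere.

**Lemma 5.** *Let $t=\frac16\sqrt{L/d}$. With probability at least $1-2/|\mathcal V|$, for every unit vector $v$ the cap $\{x:\langle v,x\rangle\ge t\}$ contains more than $K$ noise embeddings and at most $432d/L$ embeddings from $\mathcal S\cup\mathcal R$.*

*Proof.* A coordinate of a uniform unit vector has density at least $\frac12(1-u^2)^{(d-3)/2}$ at $u$. Integrating over $[2t,3t]$ gives

$$
\mu\{x:\langle v,x\rangle\ge2t\}\ge\tfrac t2e^{-9dt^2}=\tfrac t2|\mathcal V|^{-1/4}.
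$$

The expected number of noise embeddings in this smaller cap is thus at least $|\mathcal V|^{0.7}/24$, while $K\le16|\mathcal V|^{0.3}$. By Chernoff's bound, the number exceeds $K$ except with probability $\exp(-|\mathcal V|^{0.7}/192)$. Take a union bound over a $t$-net of directions, of size at most $(3/t)^d$. The first claim then fails with probability at most $1/|\mathcal V|$.

For the second claim, let $j=\lceil432d/L\rceil$. If $j$ embeddings lie in one cap, their sum has norm at least $jt$. For a fixed set of $j$ tokens, Fact 1 with $\lambda=d/(4j)$ bounds the probability of this by $\exp(d/2-jL/144)$. There are at most $(S+R)^j\le e^{jL/288}$ such sets. The total probability is at most $e^{-d}\le1/|\mathcal V|$. ∎

We next control cancellation between heads with nearby keys. Consider the following functions on the sphere, which have $K_0$ real parameters:

$$
p_\theta(x)=\sum_{h=0}^H\big(\langle a_h,x\rangle+b_h\big)e^{\langle\kappa_h,x\rangle},\qquad\theta=(a_h,b_h,\kappa_h)_{h=0}^H.
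$$

A few generic samples determine a member of an analytic family [22]. We need a version of this principle that stays uniform as keys collide.

**Lemma 6.** *Almost surely, the following holds. For every $\Lambda>0$ there is $\Lambda'<\infty$ such that, whenever all $\|\kappa_h\|\le\Lambda$ and $Z\subset\mathcal V$ has $K_0+1$ elements,*

$$
\max_{z\in\mathcal V}|p_\theta(\varphi(z))|\le\Lambda'\max_{z\in Z}|p_\theta(\varphi(z))|.
$$

*Proof.* Call a finite subset of the sphere *thin* if, for every $\epsilon>0$, it lies in some set $\{|p_\theta|\le1\}$ of measure at most $\epsilon$. Let $\delta$ be the probability that $K_0+1$ independent uniform points form a thin set. This event is a countable intersection of projections of Borel sets, so it is measurable.

We claim that $\delta=0$. Draw $n$ independent points, and condition on a given $K_0+1$ of them that form a thin set. They lie in a set $\{|p_\theta|\le1\}$ of measure at most $1/(2n)$, which misses all the other points with probability at least $1/2$. So the family $\{|p_\theta|\le1\}$ cuts out at least $\frac\delta2\binom n{K_0+1}$ subsets in expectation. Fact 4 bounds this number by $O(n^{K_0})$. Letting $n\to\infty$ proves the claim.

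It now suffices to show that a failure of the inequality makes some $\varphi(Z)$ thin. Suppose no $\Lambda'$ works. Rescale the coefficients $(a_h,b_h)_h$ to have unit norm. By compactness there are $Z$, $z_0$ and $\theta^*$ such that $(\theta^*,0)$ lies in the closure of

$$
\Omega=\Big\{(\theta,\eta):\sum_{z\in Z}p_\theta(\varphi(z))^2<\eta\,p_\theta(\varphi(z_0))^2\Big\}.
$$

Fact 5 gives an analytic curve $(\theta(t),\eta(t))$ that equals $(\theta^*,0)$ at $t=0$ and lies in $\Omega$ for $t>0$.

Expand $p_{\theta(t)}(x)$ in powers of $t$. Let $t^jq(x)$ be the first term that is not identically zero on the sphere. Such a term exists because $p_{\theta(t)}(\varphi(z_0))\ne0$ for $t>0$. By Taylor's theorem, $t^{-j}p_{\theta(t)}\to q$ uniformly on the sphere. Dividing the inequality that defines $\Omega$ by $t^{2j}$ and letting $t\to0$ shows that $q$ vanishes on $\varphi(Z)$.

For any $\gamma>0$ and all small $t>0$, we obtain

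$$
\varphi(Z)\subset\{|\gamma^{-1}t^{-j}p_{\theta(t)}|\le1\}\subset\{|q|\le2\gamma\}.
$$

The function $q$ is analytic and nonzero on a connected sphere, so its zero set is null. Hence the measure of the last set tends to zero with $\gamma$. The family $p_\theta$ is closed under scalar multiplication, so $\varphi(Z)$ is thin. ∎

### B.2 Reduction to a Sparse Model

Fix embeddings that satisfy Lemmas 5 and 6, and of which any $d+1$ are affinely independent. The last property holds almost surely. Suppose $a^*$ is solved along a sequence of lengths $T\to\infty$. All weights now depend on $T$, and we pass to subsequences freely.

Add a dummy head with $\kappa_0=0$, and define

$$
\Phi(z)=\Big(e^{\langle\kappa_h,\varphi(z)\rangle}\,(\varphi(z),1)\Big)_{h=0}^H.
$$

The output on a prompt depends only on the *state* $\sum_t\Phi(z_t)$. If the blocks of the state are $(\zeta_h,Z_h)$, then attention outputs $\sum_{h\ge1}M_h\zeta_h/Z_h$. This formula makes sense for any state in which all $Z_h>0$.

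Pass to a subsequence along which each $\|\kappa_h-\kappa_{h'}\|$ either stays bounded or tends to infinity. This divides the heads into *clusters* of keys at bounded distance. Choose a representative key $\kappa_J$ in each cluster $J$, taking $\kappa_J=0$ in the cluster of head $0$. Let $\Phi_J(z)$ be $\Phi(z)$ with the blocks outside $J$ set to zero.

A token $z$ is *buried* in $J$ if more than $K$ noise tokens $n$ satisfy

$$
\langle\kappa_J,\varphi(n)\rangle\ge\langle\kappa_J,\varphi(z)\rangle.
$$

Along a further subsequence, this relation does not depend on $T$. If $\kappa_J=0$, every token is buried in $J$. Otherwise, by Lemma 5, all but at most $432k$ subjects and relations are buried in $J$.

**Lemma 7.** *If $z$ is buried in $J$, then for all large $T$ we can write*

$$
\Phi_J(z)=\sum_{n\in\mathcal N}\alpha_n\Phi(n),
$$

*with real coefficients that stay bounded as $T\to\infty$.*

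*Proof.* Suppose not. Separate $\Phi_J(z)$ from growing multiples of the convex hull of $\{\pm\Phi(n):n\in\mathcal N\}$. Along a subsequence, this gives linear functionals $g$, depending on $T$, with

$$
g(\Phi_J(z))=1,\qquad\max_{n\in\mathcal N}|g(\Phi(n))|\to0.\tag{4}
$$

Discard the clusters $I$ for which $g\circ\Phi_I$ vanishes on all of $\mathcal V$. We may assume that these are the same for every $T$. The cluster $J$ is not among them. For each remaining cluster, write

$$
g(\Phi_I(z'))=e^{\ell_I(\varphi(z'))}\,p_I(\varphi(z')),\qquad\ell_I(x)=\gamma_I+\langle\kappa_I,x\rangle,
$$

where the scalar $\gamma_I$ is chosen so that $\max_{z'\in\mathcal V}|p_I(\varphi(z'))|=1$. The function $p_I$ belongs to the family of Lemma 6, with bounded keys $\kappa_h-\kappa_I$.

We mark two kinds of tokens as exceptional.

- Pass to a subsequence on which every value $p_I(\varphi(z'))$ converges. Mark $z'$ if one of its limits is zero. By Lemma 6, this marks at most $K_0$ tokens per cluster.
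- For $I\ne I'$, the coefficient vector of the affine function $\ell_I-\ell_{I'}$ has norm tending to infinity. After division by this norm, the function converges along a subsequence to a nonzero affine function. Mark the tokens on which this limit vanishes. By affine independence, there are at most $d$ of them per pair.

In total, at most $(H+1)K_0+(H+1)^2d=K$ tokens are exceptional.

At every other token $z'$, each $|p_I|$ stays bounded away from zero, and each $|\ell_I-\ell_{I'}|$ with $I\ne I'$ tends to infinity. One term of $g(\Phi(z'))=\sum_Ie^{\ell_I}p_I$ therefore dominates the rest. So there is $\delta>0$ such that, for all large $T$ and all non-exceptional $z'$,

$$
|g(\Phi(z'))|\ge\delta\max_Ie^{\ell_I(\varphi(z'))}.
$$

Since $z$ is buried in $J$, some non-exceptional noise token $n$ has $\ell_J(\varphi(n))\ge\ell_J(\varphi(z))$. Hence

$$
|g(\Phi(n))|\ge\delta\,e^{\ell_J(\varphi(z))}\ge\delta\,|g(\Phi_J(z))|=\delta,
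$$

which contradicts (4). ∎

*Proof of Proposition 1.* Let $B_h$ be the set of subjects and relations that are not buried in the cluster of $h$. Then $|B_h|\le432k$ and $B_0=\emptyset$. For $z\in\mathcal S\cup\mathcal R$, let $\widetilde\Phi(z)$ keep only those blocks $h$ of $\Phi(z)$ for which $z\in B_h$. Summing Lemma 7 over the clusters in which $z$ is buried gives

$$
\Phi(z)-\widetilde\Phi(z)=\sum_{n}\alpha^z_n\Phi(n),\tag{5}
$$

with $\alpha^z$ bounded. The last coordinate of block $0$ shows that $\sum_n\alpha_n^z=1$.

**Step 1: Fractional noise counts.** For $u$ in the probability simplex on $\mathcal N$, consider the state

$$
\Psi_{sr}(u)=\Phi(s)+\Phi(r)+\Phi(\mathrm{EOS})+(T-3)\sum_nu_n\Phi(n).
$$

If $(T-3)u$ is integral, this is the state of a prompt, so it yields the correct answer. We show that the answer is also correct throughout a fixed ball of values of $u$.

Multiply the attention output by $\prod_{h\ge1}Z_h>0$. This does not change the prediction, since $\sigma$ is positively homogeneous. The result is a polynomial in $u$ of degree at most $H$. The predictions for all pairs $(s,r)$ are thus determined by the signs of at most $SR(m+2^m|\mathcal V|^2)$ such polynomials. These are the preactivations, and the score differences under each activation pattern.

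Let $Q_T$ be the product of those polynomials that do not vanish identically on the simplex, normalized to have supremum norm one there. Its degree is bounded independently of $T$. Along a subsequence, $Q_T$ therefore converges uniformly on the simplex to a nonzero polynomial. So there is a relatively open ball $U$ in the simplex on which $Q_T$ has no zero, for all large $T$.

All the signs, and hence all the predictions, are constant on $U$. For large $T$, the ball contains a point with $(T-3)u$ integral. Thus $\Psi_{sr}(u)$ yields $a^*(s,r)$ for every $u\in U$ and every pair $(s,r)$.

**Step 2: Deleting buried tokens.** Let $u^*$ be the center of $U$, and put

$$
u_{sr}=u^*+\frac{2u^*-\alpha^s-\alpha^r}{T-3}.
$$

Its coordinates sum to one, and it lies in $U$ for large $T$. By (5),

$$
\Psi_{sr}(u_{sr})=\widetilde\Phi(s)+\widetilde\Phi(r)+\Big[\Phi(\mathrm{EOS})+(T-1)\sum_nu_n^*\Phi(n)\Big].
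$$

The bracket does not depend on $(s,r)$. Fix one large $T$, and divide each block of this state by the last coordinate of the same block of the bracket. The attention output then has the form (3). By Step 1, this sparse model computes $a^*$. ∎

### B.3 Counting Heads and Facts

*Proof of Theorem 3.* The hypothesis gives $H\le S+R$. By Proposition 1, it suffices to rule out a sparse model.

All subjects outside $\bigcup_hB_h$ give the same output for each relation, so there are at most $3S/4$ of them. Two relations outside this union would have the same answers, which contradicts Assumption 1. Therefore

$$
432Hk\ge\Big|\bigcup_hB_h\Big|\ge\frac S4+R-1\ge\frac{S+R}8.
$$

This is impossible when $c$ is small. ∎

*Proof of Theorem 4.* Either hypothesis gives $H,m\le SR$, so Proposition 1 applies. We count the dictionaries that sparse models compute, for fixed embeddings.

Let $\rho=\min(d_h,\lfloor432k\rfloor+1)$. The vectors $M_h\xi_h$ and $\omega_{hz}M_h\varphi(z)$, $z\in B_h$, span at most $\rho$ dimensions. Write them as $O_hq_h$ and $O_hq_{hz}$, with $O_h\in\mathbb R^{d\times\rho}$. Then (3) becomes $y(s,r)=O\,q(s,r)$, where $O=[O_1\cdots O_H]$. The vector $q(s,r)$ is a rational function of the $O(Hk\rho)$ scalar parameters in $(\omega_{hz},q_h,q_{hz})$.

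Let $E$ be the $RD\times d$ matrix of answer embeddings. The answer scores are

$$
EO\,q+EV^\top\sigma(WO\,q).
$$

As the remaining parameters we may take either $(O,V,W)$ or $(EO,EV^\top,WO)$. The total number of parameters is then, respectively,

$$
P_1\lesssim(H\rho+m)d,\qquad P_2\lesssim Hk\rho+(H\rho+m)RD+mH\rho.
$$

Let $P$ be the smaller of these two upper bounds.

There are at most $(S+R+1)^{432Hk}=(S+R)^{O(P)}$ choices of the sets $B_h$. Fix one, and clear the positive denominators. The $SRm$ preactivations become polynomials of degree $O(H)$ in the parameters. Once their signs are fixed, the same is true of the at most $SRD^2$ score differences within the sets $\mathcal A_r$. The signs of these differences determine the dictionary.

Two applications of Fact 3 show that sparse models compute at most $(S+R)^{O(P)}$ dictionaries. There are $D^{SR}$ equally likely dictionaries. It therefore suffices to show that $P\log(S+R)$ is at most a small constant times $SR\log D$.

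Under hypothesis 1, this follows from the bound on $P_1$. Under hypothesis 2, it suffices to show $P\lesssim L\cdot\mathsf{Cap}$. There are three cases.

- If $k>Hd_h+R$, then $D=2$ gives $P\lesssim Hk\rho+m(Hd_h+R)\lesssim\mathsf{Cap}$.
- If $k\le Hd_h+R$ and $k=d/L$, then $P\lesssim L(Hk\rho+mk)\lesssim L\cdot\mathsf{Cap}$.
- If $k\le Hd_h+R$ and $k=S+R$, then $H\min(d_h,k)\ge S$. So $\mathsf{Cap}\ge SR$, which hypothesis 2 excludes. ∎

### B.4 Proofs of the Corollaries

By Hoeffding's inequality applied to one relation, a random dictionary satisfies the hypothesis of Theorem 3 with probability at least $1-De^{-S/8}$.

*Proof of Corollary 1.* Part 2 follows from Theorems 3 and 4. For part 1, if the first term of $\mathsf{Cap}$ is at least $C\,SR/2$, apply Theorem 1. Otherwise $m\min(k,Hd_h+R)\ge C\,SR/2$, and there are two cases.

If $2R\ge\min(k,Hd_h)$, then $\min(k,Hd_h+R)\le\min(3R,d/L)$. The second bound in Theorem 2 is then met.

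If $2R<\min(k,Hd_h)$, then $k\le2S$, and so $\min(k,Hd_h+R)\le2\min(d/L,Hd_h,S)$. Since $D\le S$, the first bound in Theorem 2 is met. ∎

*Proof of Corollary 2.* With constants depending on $\epsilon$, we have $L\asymp\log D\asymp\log S$ and $DL\lesssim S$.

In part 1, $d^2$ is a large multiple of both $SR$ and $d_hSL$. This gives $d\ge CL$, $\;H=d/d_h\ge C$ and $Hd/L\ge C(S+R)$. Since $R\le S$, it also gives $4d\ge C(SR/d+R+RDL/d)$. Theorem 2 applies.

In part 2, $d^2$ is at most a small multiple of $SR$ or of $d_hSL$. In the first case, Theorem 4 applies, because $(H\min(d_h,k)+m)d\le5d^2$. In the second case, Theorem 3 applies, because $Hk\le d^2/(d_hL)$. ∎

## C Technical Lemmas

A random vector $\xi\in\mathbb R^j$ is *$\tau$-subgaussian* if $\mathbb Ee^{\langle v,\xi\rangle}\le e^{\tau\|v\|^2/2}$ for all $v$. These parameters add under independent sums. A uniform unit vector in $\mathbb R^n$ is $1/n$-subgaussian.

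**Fact 1.** *If $\xi\in\mathbb R^j$ is $\tau$-subgaussian and $0\le\lambda\tau\le1/4$, then $\mathbb Ee^{\lambda\|\xi\|^2}\le e^{2\lambda\tau j}$. If $j=1$, then also $\mathbb P(|\xi|\ge t)\le2e^{-t^2/(2\tau)}$.*

For the first bound, write $e^{\lambda\|\xi\|^2}=\mathbb E_ge^{\sqrt{2\lambda}\langle g,\xi\rangle}$ with $g$ standard Gaussian. This bounds the expectation by $(1-2\lambda\tau)^{-j/2}$. The second is Chernoff's bound.

**Fact 2.** *A matrix whose $n\le d/36$ columns are independent uniform unit vectors in $\mathbb R^d$ has least singular value at least $1/2$, with probability at least $1-2e^{-d/72}$.*

With this probability, the singular values of a $d\times n$ standard Gaussian matrix lie in $[\frac23\sqrt d,\frac43\sqrt d]$ [11]. Normalizing its columns gives the claim.

**Fact 3 ([24, 15]).** *A list of $n\ge1$ real polynomials of degree at most $\Delta\ge1$ in $P$ variables takes at most $(8e\Delta n)^P$ sign vectors in $\{-,0,+\}^n$.*

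**Fact 4 ([2, Theorem 1.1] and [25]).** *Let a family of subsets of $\mathbb R^d$ be defined by one first-order formula over $(\mathbb R,+,\cdot,<,\exp)$ with $K_0$ real parameters. The number of subsets that it cuts out of any $n$ points is $O(n^{K_0})$, where the constant depends only on the formula.*

**Fact 5 (Curve selection [17]).** *Let $\Omega\subset\mathbb R^n$ be defined by finitely many strict inequalities between real-analytic functions, and let $x$ lie in its closure. There is a real-analytic curve $\gamma:(-1,1)\to\mathbb R^n$ with $\gamma(0)=x$ and $\gamma(t)\in\Omega$ for all $t\in(0,1)$.*
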